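# Optimal Regret Bounds for Almost Every Reward in Undiscounted Continuous Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret in average-reward Markov decision processes with state space $[0,1]^d$ and $\alpha$-Hölder rewards and transitions. For $d=\alpha=1$, Lakshmanan, Ortner and Ryabko (2015) gave bounds that approach $\tilde O(T^{2/3})$ as the transition densities become smoother, and this exponent cannot be lowered in the worst case. We show that it can be lowered outside a null set of rewards. For every Hölder transition kernel and almost every reward function with bounded optimal bias, an explicit algorithm has expected regret $\tilde O(T^{d/(2\alpha+d)})$. This is $\tilde O(T^{1/3})$ for $d=\alpha=1$. The transitions need not have densities, and no mixing or margin condition is assumed. The exponent is optimal. On the exceptional rewards, the algorithm retains the earlier worst-case rates.

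## 1. Introduction

Ortner and Ryabko (2012) proved regret $\tilde O(T^{\frac{2+\alpha}{2+2\alpha}})$ for Markov decision processes (MDPs) on $[0,1]$ with Hölder rewards and transitions and bounded bias span. Qian et al. (2018) attained this rate with an implementable algorithm. Lakshmanan et al. (2015) also assumed transition densities of smoothness $\beta$. Their main theorem bounds the regret of the algorithm UCCRL-KD by
$$\tilde O\big(T^{\frac{\beta+\alpha\beta+2\alpha}{\beta+2\alpha\beta+2\alpha}}\big).$$
More recently, Kar and Singh (2025) obtained the exponent $1-1/(2d+d_z+3)$ for Lipschitz MDPs of zooming dimension $d_z$ in which all policies are uniformly ergodic.

Bandits with covariates are a special case of the problem, so no worst-case exponent below $\frac{\alpha+d}{2\alpha+d}$ is possible (Rigollet and Zeevi, 2010, Theorem 4.1, with margin parameter tending to zero). Faster rates are known under a *margin condition*, which limits near ties between actions. There are such results for bandits (Rigollet and Zeevi, 2010; Perchet and Rigollet, 2013) and for learning a policy from given data (Hu et al., 2021; Wang et al., 2026).

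Here we obtain the exponent $\frac d{2\alpha+d}$ for almost every reward, under the assumptions of Ortner and Ryabko alone. The regret per step is thus the square of the best rate that a worst-case bound could give. We first show that almost every reward has a mixing optimal policy and few near ties, even if the kernel is singular and other policies do not mix. We then give an algorithm that exploits these properties and tests from data whether it is safe to do so.

Several ingredients come from earlier work.

- Exploration by escaping to unknown states is due to Kearns and Singh (2002), and to Kakade et al. (2003) in metric spaces.
- We approximate average reward by discounting, as in Wei et al. (2020).
- Elimination within cells follows Perchet and Rigollet (2013).
- Xu et al. (2021) used Monte Carlo returns through states whose optimal action is already identified, in finite episodic MDPs. See also Wagenmaker et al. (2022).
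- Boone and Gaujal (2025) showed that randomly perturbed rewards make a finite communicating MDP non-degenerate.
- Typical uniqueness of a maximizing invariant measure, used in Lemma 1, is a standard theme of ergodic optimization (Jenkinson, 2019; Morris, 2021).

## 2. Setting

The state space is $\mathcal S=[0,1]^d$ with the maximum norm, and there are $A$ actions. Rewards lie in $[0,1]$ and have mean $r(s,a)$. The next state has law $p(\cdot|s,a)$. We write $\|\cdot\|_1$ for the total variation norm and $|E|$ for Lebesgue measure. Fix $\alpha\in(0,1]$ and $L>0$.

**Assumption 1.** $|r(s,a)-r(s',a)|\le L\|s-s'\|^\alpha$ for all $s,s',a$.

**Assumption 2.** $\|p(\cdot|s,a)-p(\cdot|s',a)\|_1\le L\|s-s'\|^\alpha$ for all $s,s',a$.

Put $Pf(s,a)=\int f(y)\,p(dy|s,a)$. As in the earlier papers, the optimal gain is constant and the optimal bias is bounded. We use this in the form of a solution of
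$$\rho^*+\lambda(s)=\max_a\{r(s,a)+P\lambda(s,a)\}\tag{1}$$
with finite span $H=\operatorname{sp}(\lambda)$. The *regret* is $\Delta_T=T\rho^*-\sum_{t\le T}r_t$. The *gap*
$$g(s,a)=\rho^*+\lambda(s)-r(s,a)-P\lambda(s,a)$$
lies in $[0,H+1]$ and is $\alpha$-Hölder in $s$ with constant $L(2+H)$. A policy is *greedy* if it uses only actions of gap zero, and $\pi^*$ always takes the first such action. The set of near ties is
$$\Gamma_x=\{s:\text{ at least two actions satisfy }g(s,a)\le x\}.$$

Policies are stationary. We write $P_\pi$ for the kernel of $\pi$, and $P_*=P_{\pi^*}$. To allow for periodicity we use *lazy* kernels $\bar K=(\mathrm{Id}+K)/2$. The *overlap* of two measures $\mu,\mu'$ is the mass of $\mu\wedge\mu'$.

**Almost every reward.** Consider a random series
$$r=r_0+\sum_jU_j\varphi_j.\tag{2}$$
Here $r_0$ and the $\varphi_j$ are continuous functions of state and action, and the $\varphi_j$ span a dense subspace for the supremum norm. The $U_j$ are independent real random variables with densities, and the series converges uniformly almost surely.

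A property holds for *almost every reward* if it holds almost surely for **every** such series. This is a version of the cube null sets of Banach space theory (Benyamini and Lindenstrauss, 2000, Chapter 6). In particular, $r_0$ is arbitrary, and the perturbation may be infinitely differentiable and arbitrarily small.

## 3. Algorithm

Algorithm 1 uses a coarse model to discard clearly bad actions. It compares the remaining actions by rollouts on a fine grid. If it raises an *alarm*, it hands control to a fallback algorithm such as UCCRL-KD. Its parameters are
$$m=\lceil\log_2(T/\delta)\rceil,\qquad k=m+2,\qquad \ell=6mk,$$
$$\varepsilon=T^{-\alpha/(2\alpha+d)},\qquad z=\varepsilon^{1/80},\qquad\theta=z^2,\qquad\xi=z^{15}.$$
The coarse grid has $n_0=\lceil\xi^{-1/\alpha}\rceil$ cells per side. The fine grid refines it and has $n=n_0\lceil\varepsilon^{-1/\alpha}/n_0\rceil$ cells per side. The target rate is
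$$T\varepsilon^2=\varepsilon^{-d/\alpha}=T^{d/(2\alpha+d)}.$$

**Algorithm 1** Certified Rollout Elimination

```
Input: T, δ, α, and a fallback algorithm.
for t = 1, ..., T do
   if t = 1 or a coarse cell has just become known then start an episode:
      Compute ĝ and ψ. If the test fails, raise the alarm.
      Initialize all newly open fine cells.
   if s_t is in an unknown cell then play an action least tried there
   else if s_t is not open then play an action maximizing P̂ψ(s_t, ·)
   else play uniformly from the active set, and start a rollout if due.
   Observe r_t and s_{t+1}. Evaluate any batch that ends now.
   if w_1 + ... + w_t > Tε then raise the alarm.
At the first alarm, give all remaining steps to the fallback algorithm.
```

### 3.1. The Coarse Model

A coarse cell is *known* once every action has been tried there $N_0=\lceil mn_0^d\xi^{-2}\rceil$ times. These samples define the empirical reward $\hat r$ and kernel $\hat p$ on the cell, with successor states rounded to coarse cell centres. The estimates are never updated.

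Set $\hat V=0$ and $\psi=1$ on unknown cells. On known cells, solve the contractive equations
$$\hat V=\max_a\hat Q(\cdot,a),\qquad\hat Q=\hat r+(1-\theta)\hat P\hat V,\qquad\psi=(1-z^7)\max_a\hat P\psi(\cdot,a),$$
and put $\hat g=\hat V-\hat Q$. The function $\psi$ measures how easily an unknown cell can be reached.

Let $R_j=\{\psi\le z^j\}$. States in $R_7$ are *open*, and steps at other states are *exploration steps*. By monotonicity of its defining equation, $\psi$ does not increase between episodes, so open states stay open.

**The test.** Let $D\subseteq R_4$ consist of the states where exactly one action, $\hat\pi(s)$, has $\hat g\le3z$. Define
$$\hat K(s,\cdot)=1_D(s)\,\hat p(\cdot|s,\hat\pi(s)),\qquad\hat\mu_{s,a}=\hat p(\cdot|s,a)\big((\mathrm{Id}+\hat K)/2\big)^m.$$
The test is passed if $(\hat\mu_{s,a}\wedge\hat\mu_{s',a'})(D)\ge3/4$ for all $s,s'\in R_5$ and all $a,a'$.

### 3.2. Elimination by Rollouts

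Each open fine cell $J$ has an active set $\mathcal A_J$ and an accuracy $x_J$. Initially $\mathcal A_J=\{a:\hat g(J,a)\le z\}$ and $x_J=2z$. The cell is *undecided* if it has at least two active actions.

A step is *flagged* if it is an exploration step, or if some pair $(\mathcal A_J,x_J)$ was changed at the end of the preceding step. The *certificate* $w_t$ equals $m$ at flagged steps. At other steps it equals $x_J$ if $s_t$ lies in an undecided cell $J$, and $0$ otherwise.

A visit at time $t$ to an undecided cell with $x_J\ge m\varepsilon$ starts a *rollout*, unless that cell started one during the preceding $\ell$ steps. A rollout does not affect play. It records
$$Y=\sum_{j=0}^\ell\Pr\{\mathrm{Bin}(\ell,\tfrac12)\ge j\}\,r_{t+j},\qquad Z(a)=\#\mathcal A_J\cdot1\{a_t=a\}\,Y,\qquad W=2A\ell\sum_{j=1}^\ell w_{t+j}.$$
Let $M=2Am\ell^2$. A *batch* at accuracy $x=x_J$ consists of $N(x)=\lceil m(100M/x)^2\rceil$ consecutive rollouts of $J$. Denote batch averages by $\bar Z(a)$ and $\bar W$.

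If $\bar W>x/10$, the batch is *rejected* and nothing changes. Otherwise it is *accepted*: every action with $\max_{b\in\mathcal A_J}\bar Z(b)-\bar Z(a)>x/4$ is removed from $\mathcal A_J$, and $x_J$ is halved.

## 4. Results

Let $\gamma=\alpha/(\alpha+d+1)$. Call a solution of (1) *regular* if there are $G<\infty$, an integer $\tau\ge1$ and a $\pi^*$-invariant law $\nu$ such that, for all $s,a$ and $x>0$,
$$\|p(\cdot|s,a)\bar P_*^\tau-\nu\|_1\le1/8,\tag{R1}$$
$$|\Gamma_x|+\nu(\Gamma_x)\le Gx,\tag{R2}$$
$$p(\Gamma_x|s,a)\le Gx^\gamma.\tag{R3}$$

**Theorem 1.** *Fix any kernel satisfying Assumption 2. For almost every reward, every bounded solution of (1) is regular.*

This leads to the main result.

**Theorem 2.** *Consider an MDP satisfying Assumptions 1 and 2 and (1). Let $T\ge2$ and $\delta\in(0,1)$.*

*(i) Suppose the solution of (1) is regular, as is the case for every kernel and almost every reward. There is a constant $C$, depending on the MDP, such that with probability at least $1-\delta$ Algorithm 1 satisfies*
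$$\sum_{t\le T}g(s_t,a_t)\le Cm^C\,T^{\frac d{2\alpha+d}},\qquad\Delta_T\le Cm^C\,T^{\frac d{2\alpha+d}}+C\sqrt{mT}.$$
*With $\delta=1/T$,*
$$\mathbb E\Delta_T=\tilde O\big(T^{\frac d{2\alpha+d}}\big).$$

*(ii) Suppose that the fallback, run from any state for any given number $t\le T$ of steps, has regret at most $B_T\ge0$ with probability at least $1-\delta$. Whether or not the solution is regular, with probability at least $1-2\delta$,*
$$\Delta_T\le B_T+C\big(T^{\frac{\alpha+d}{2\alpha+d}}+m^{C}\big),$$
*where $C$ depends only on $d,\alpha,A,L,H$.*

The exponent in (i) cannot be improved.

**Theorem 3.** *Let there be two actions, Bernoulli rewards and uniformly distributed next states. For every $b<d/(2\alpha+d)$ there is a series (2), with values in $[1/4,3/4]$ and satisfying Assumption 1, with the following property. For any algorithm, even one that knows $T$, with positive probability over $r$,*
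$$\limsup_{T\to\infty}T^{-b}\,\mathbb E[\Delta_T\mid r]=\infty.$$

**Remark 1.** For $d=1$, the exponent of UCCRL-KD exceeds $\frac{1+\alpha}{1+2\alpha}$ for every $\beta$. Part (i) gives $\frac1{1+2\alpha}$ without any assumption on densities. With UCCRL-KD as fallback, part (ii) preserves its rate wherever that rate applies. We do not improve the worst-case exponent.

**Remark 2.** Apart from the fallback, the algorithm needs neither $H$ nor $L$. For fixed $d$ it runs in polynomial time, since an episode requires only two finite discounted MDPs and a matrix power.

**Remark 3.** The exponent in (R3) cannot be replaced by $1$. Take $d=1$, $\alpha<1$, and transition densities proportional to $|y-s|^{\alpha-1}$. If the rewards of two actions are Lipschitz and cross at $s_0$, then $p(\Gamma_x|s_0,a)\ge cx^\alpha$ for small $x$. So the proof cannot rely on a linear margin condition that is uniform over transitions.

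**Remark 4.** For some kernels, such as those with two disconnected components, (1) is itself exceptional. For communicating kernels it holds for all rewards. Specifically, suppose every set of probability at least $1/2$ under some $p(\cdot|s,a)$ can be reached from any state in expected time at most $D_0$. For an optimal discounted value $V$, the function $v=\max V-V$ satisfies $v\le Pv+1$, and $Pv\le1$ for some state-action pair. Steering to $\{v\le2\}$ gives $v\le D_0+2$. The Arzelà–Ascoli theorem then yields (1) as the discount factor tends to one.

## 5. Proofs

### 5.1. Proof of Theorem 1

Fix a series (2). Let $\Phi$ be the countable dense set of nonzero finite rational combinations of the $\varphi_j$. Call a set of continuous rewards *thin* if it is analytic and, for some $\varphi\in\Phi$, meets every line parallel to $\varphi$ in a Lebesgue null set. Thin sets have probability zero: condition on the coefficients not involved in $\varphi$ and apply Fubini's theorem.

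We will exclude countably many thin sets. By Assumption 2, bounded solutions of (1) are continuous. Each excluded set is Borel or the projection of a Borel set of triples $(r,\rho^*,\lambda)$, and so is analytic.

Policies in this subsection are deterministic. A *stationary pair law* is the law of $(s,\pi(s))$ when $s$ has a $\pi$-invariant law. Let $F(r)$ be the supremum of $\omega(r)$ over stationary pair laws $\omega$.

**Lemma 1.** *Outside countably many thin sets, the following holds for every solution of (1) and every greedy policy $\pi$. There is a unique $\pi$-invariant law $\nu$, and*
$$\sup_{s,a}\|p(\cdot|s,a)\bar P_\pi^j-\nu\|_1\to0.$$
*If $\omega$ is the associated pair law, then for each $\varphi\in\Phi$ there is $C_\varphi$ with*
$$F(r+t\varphi)\le\rho^*+t\,\omega(\varphi)+C_\varphi t^2\qquad(t>0).\tag{3}$$

*Proof.* By Assumption 2, the closed convex hull $\mathcal D$ of the transition laws is compact in total variation. Every $\bar P_\pi$ maps it into itself. The binomial expansion gives $\|\mu\bar P_\pi^j(P_\pi-\mathrm{Id})\|_1=O(j^{-1/2})$ uniformly over laws $\mu$. Hence, for any $\mu_j\in\mathcal D$, the sequence $\mu_j\bar P_\pi^j$ has limit points, and all of them are invariant. Thus invariant laws exist, and uniqueness implies the stated convergence.

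The function $F$ is convex and Lipschitz. A convex function of one variable is twice differentiable almost everywhere. So for each $\varphi\in\Phi$, the rewards for which
$$C_\varphi:=\sup_{t>0}t^{-2}\big(F(r+t\varphi)+F(r-t\varphi)-2F(r)\big)$$
is infinite form a thin set. Exclude these sets.

Every stationary pair law satisfies $\omega(r)=\rho^*-\omega(g)$. Therefore $F(r)=\rho^*$, and every stationary pair law of a greedy policy attains this value. For such a law, $F(r-t\varphi)\ge\rho^*-t\omega(\varphi)$, which gives (3). If $\omega'$ is another one, (3) yields $\omega'(\varphi)\le\omega(\varphi)$ as $t\to0$. By symmetry and the density of $\Phi$, $\omega'=\omega$. ∎

Let $\mathcal C_i$ be the set of centres of the dyadic cubes of side $2^{-i}$. Define the finite measure
$$\mu=\mathrm{Leb}+\sum_{i\ge0}2^{-i(d+1)}\sum_{s\in\mathcal C_i}\sum_ap(\cdot|s,a).$$
Assumption 2 gives $p(E|s,a)\le2^{i(d+1)}\mu(E)+L2^{-i\alpha}$ for every $i$. Optimizing over $i$,
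$$p(E|s,a)\le c\,\mu(E)^\gamma.\tag{4}$$

Fix a countable dense subset of $\mathcal D$. For $\nu_0$ in this subset and $\tau\ge1$, say that $\pi$ has *type* $(\tau,\nu_0)$ if $\|p(\cdot|s,a)\bar P_\pi^\tau-\nu_0\|_1\le1/8$ for all $s,a$. By Lemma 1 every greedy policy has a type. For $\pi^*$ we take $\tau$ large enough that (R1) also holds.

Given $\tau$, put $\eta=1/(100\tau)$. Consider open balls $I$ with rational centre and radius, and let $2I$ be the concentric ball of twice the radius. Call $I$ *light* if $p(2I|s,a)\le\eta$ for all $s,a$. Call it *light apart from* $y\in I$ if this holds for $2I\setminus\{y\}$. By (4), every non-atom of $\mu$ lies in a light ball, and every atom $y$ lies in a ball that is light apart from $y$.

For each $\tau$, $I$ and action $a$, fix a continuous $\chi$ with $1_I\le\chi\le1_{2I}$, and fix $\varphi\in\Phi$ with
$$|\varphi(s,b)-\chi(s)1\{b=a\}|\le\eta\quad\text{for all }s,b.\tag{5}$$

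**Lemma 2.** *Let $t>0$. Suppose $r$ and $r+t\varphi$ have solutions of (1) with gaps $g,g'$ and greedy policies $\pi,\pi'$ of the same type $(\tau,\nu_0)$. Suppose either that $I$ is light, or that it is light apart from $y$ and $\pi'(y)\ne a$. Then for $s\in I$ and $b\ne a$,*
$$g'(s,b)-g'(s,a)\ge g(s,b)-g(s,a)+t/2.$$

*Proof.* Let $u=\lambda'-\lambda$, let $\zeta$ be the difference of the gains, and put $\sigma=\operatorname{sp}(Pu)$. Write $\varphi_\pi(s)=\varphi(s,\pi(s))$. The two optimality equations give
$$t\varphi_\pi+P_\pi u\le\zeta+u\le t\varphi_{\pi'}+P_{\pi'}u.$$
Hence $\operatorname{sp}(u)\le(1+2\eta)t+\sigma$, and
$$\bar P_\pi u\le u+\zeta/2+t\eta/2,\qquad\bar P_{\pi'}u\ge u+\zeta/2-t\varphi_{\pi'}/2.$$
The hypothesis on $I$ gives $P\varphi_{\pi'}\le2\eta$. Iterate each inequality $\tau$ times, starting from two arbitrary transition laws, and subtract. The terms in $\zeta$ cancel, and the two final laws are within $1/4$ in norm. Therefore
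$$\sigma\le\tfrac18\operatorname{sp}(u)+\tfrac32\tau\eta t,$$
which implies $\sigma\le t/4$. The gap difference thus increases by at least $(1-2\eta)t-\sigma\ge t/2$. ∎

**Ties at atoms.** Fix a type, an atom $y$ of $\mu$, and actions $a\ne b$. Consider the rewards having a solution in which $g(y,a)=g(y,b)=0$ and in which $\pi^*$, modified to play $b$ at $y$, has this type. Apply Lemma 2 with a ball that is light apart from $y$. It shows that each line parallel to $\varphi$ contains at most one such reward.

After excluding these thin sets, the optimal action at every atom is unique. By continuity, each atom has a neighbourhood that misses $\Gamma_x$ for small $x$.

**Near ties under $\mu$.** Fix a type, a light ball $I$, and actions $a\ne b$. Consider the rewards having a solution in which $\pi^*$ has this type and
$$\sup_{x>0}x^{-1}\mu\{s\in I:|g(s,b)-g(s,a)|\le x\}=\infty.$$
Fix a line $\{r+c\varphi:c\in\mathbb R\}$ and $G'>0$. For each such reward on the line, choose a solution and $x_c>0$ for which the displayed set $E_c$ has $\mu(E_c)>G'x_c$.

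By Lemma 2, disjoint intervals $[c-2x_c,c+2x_c]$ correspond to disjoint sets $E_c$. Vitali's covering lemma therefore bounds the outer measure of these $c$ by $20\mu(\mathcal S)/G'$. Since $G'$ is arbitrary, these rewards form a thin set. After excluding all such sets, $\mu(\Gamma_x\cap I)=O(x)$ for each light ball $I$.

**Near ties under $\nu$.** Since $\nu$ depends on the reward, this needs a different argument. Fix a light ball $I$ and an action $a$, and let
$$E=\{s\in I:\pi^*(s)\ne a,\ g(s,a)\le x\}.$$
Let $\pi'$ play $a$ on $E$ and follow $\pi^*$ elsewhere. Take a $\pi'$-invariant law $\nu'$, with pair law $\omega'$, and put $q=\nu'(E)$.

We have $\|\nu'\bar P_*-\nu'\|_1\le q$. By (R1), any two rows of $\bar P_*^{\tau+1}$ have overlap at least $7/16$. Hence
$$\|\nu'-\nu\|_1\le(\tau+1)q+\tfrac9{16}\|\nu'-\nu\|_1.$$
This gives $\|\nu'-\nu\|_1\le5\tau q$ and $\|\omega'-\omega\|_1\le7\tau q$. For $0\le f\le1_{2I}$, invariance now yields
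$$|\nu'(f)-\nu(f)|=|(\omega'-\omega)(Pf)|\le7\tau\eta q=0.07q.$$
Taking $f=1_E$ gives $\nu(E)\le2q$. Taking $f=\chi1\{\pi^*=a\}$ and using (5) gives $\omega'(\varphi)-\omega(\varphi)\ge q-0.14q\ge q/2$. Since $\omega'(r)\ge\rho^*-xq$, inequality (3) with $t=4x$ yields $q\le16C_\varphi x$. Summing over $a$, we obtain $\nu(\Gamma_x\cap I)=O(x)$.

Finally, cover $\mathcal S$ by finitely many light balls and neighbourhoods of atoms as above. Then $\mu(\Gamma_x)+\nu(\Gamma_x)=O(x)$. This proves (R2), and (R3) follows from (4). ∎

### 5.2. Proof of Theorem 2

We analyze the algorithm as if it ignored alarms and continued beyond time $T$. This process agrees with the actual one until the first alarm.

Constants in $O(\cdot)$ depend on $d,\alpha,A,L,H$, and from Section 5.2.5 on also on $G,\tau$. The claims are trivial if $T\le C_0m^{C_0}$ for a constant $C_0$. By taking $C_0$ large, we may therefore assume that $m$ exceeds any required constant, and that each of the finitely many quantities $O(m^cz^{c'})$ with $c'>0$ below is as small as required. We write $o(1)$ for such quantities. Note that $2^{-m}\le\varepsilon$.

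#### 5.2.1. A Lemma

The following lemma compares two gap functions when mixing is known on only part of the state space.

**Lemma 3.** *Let $f,f'\ge0$ satisfy $\min_af(s,a)=\min_af'(s,a)=0$ for all $s$. Let $u$ and $\Psi\ge0$ be bounded, with*
$$|f'-f-u+Pu|\le\eta,\qquad P\Psi\le\Psi+\eta$$
*at all state-action pairs. Let $x>16k\eta$. Suppose that $\bar P_\pi^k(s,\cdot)$ and $\bar P_{\pi'}^k(s',\cdot)$ have overlap at least $1/8$ whenever $\Psi(s),\Psi(s')\le\operatorname{sp}(u)$ and $\pi,\pi'$ use only actions with $f\le x$. Then*
$$|f'-f|\le2\Psi+18k\eta.$$

*Proof.* Put $u_+=\sup(u-\Psi)$, $u_-=\inf(u+\Psi)$ and $\sigma=u_+-u_-$. We claim that $\sigma\le16k\eta$, and may assume $\sigma>0$. The nonnegative functions
$$v_0=u+\Psi-u_-,\qquad v_1=u_+-u+\Psi,\qquad v=\min(v_1,x)$$
satisfy $v_0+v\ge\min(\sigma,x)$.

Choose policies $\pi_0$ with $f=0$ and $\pi_1$ with $f'=0$. Then
$$P_{\pi_0}v_0\le v_0+2\eta,\qquad P_{\pi_1}v_1+f(\cdot,\pi_1)\le v_1+2\eta.$$
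Let $\pi$ follow $\pi_1$ where $f(\cdot,\pi_1)\le x$, and $\pi_0$ elsewhere. Then $P_\pi v\le v+2\eta$. In the first case this follows from concavity of the minimum, and in the second from $v\ge x-2\eta$.

For $0<\iota<\sigma$, choose $s,s'$ with $v_1(s)+v_0(s')\le\iota$. Then $\Psi(s)+\Psi(s')\le u(s)-u(s')$, so the overlap hypothesis applies:
$$\tfrac18\min(\sigma,x)\le\bar P_\pi^kv(s)+\bar P_{\pi_0}^kv_0(s')\le\iota+2k\eta.$$
Letting $\iota\to0$ proves the claim. For all states $s,y$ we now have $|u(s)-u(y)|\le16k\eta+\Psi(s)+\Psi(y)$. Integrating over $p(dy|s,a)$ proves the lemma. ∎

We apply this to the true optimal value $V$ with discount factor $1-\theta$, and its gap $g_\theta=V-r-(1-\theta)PV$. Normalize $0\le\lambda\le H$. Monotonicity of the Bellman operator gives
$$\rho^*/\theta+\lambda-H\le V\le\rho^*/\theta+\lambda.$$
Thus $\operatorname{sp}(V)\le2H$, so $V$ is Hölder with constant $O(1)$. For $u=(1-\theta)V-\lambda$,
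$$\operatorname{sp}(u)\le H+1,\qquad|g_\theta-g-u+Pu|=|\theta V-\rho^*|\le Hz^2.\tag{6}$$

#### 5.2.2. Failing Confidence Intervals

We use the Azuma–Hoeffding inequality in this form: a sum of $N$ martingale differences, each with conditional range of length at most $c$, exceeds $y$ with probability at most $\exp(-2y^2/(Nc^2))$. We apply it to five events, three here and two later. Each fails with probability $O(Te^{-2m})=O(\delta/T)$, so all hold with probability at least $1-\delta$. We work on their intersection.

First, apply the inequality with deviation $\xi$ to the $N_0$ samples of each coarse cell and action. Take a union bound over the rewards and all sets of successor cells. Write $[\mu]$ for the image of a measure $\mu$ under rounding to coarse centres. Assumptions 1 and 2 give, on known cells,
$$|\hat r-r|+\|\hat p(\cdot|s,a)-[p(\cdot|s,a)]\|_1=O(\xi).\tag{7}$$

Second, for a rollout starting at $t$, put $X=\sum_{j=1}^\ell1\{s_{t+j}\in\Gamma_{2z}\}$. Let $\mathbb E_t$ denote expectation given the history up to and including $s_t$. The variables $Z(a),W,X$ lie in $[0,M]$ and are determined before the next rollout of the same cell begins. At most $T$ batches start by time $T$. By the choice of $N(x)$, we obtain:

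**(B)** In each completed batch at accuracy $x$, the averages of $Z(a),W,X$ are within $x/50$ of the averages of $\mathbb E_tZ(a),\mathbb E_tW,\mathbb E_tX$.

Third, by the definition of $g$,
$$\Delta_t-\sum_{j\le t}g(s_j,a_j)-\lambda(s_{t+1})+\lambda(s_1)\tag{8}$$
is a martingale. It is $O(\sqrt{mT})$ for all $t\le T$.

We record two consequences of (7). Since $\psi$ is constant on coarse cells, we have everywhere
$$P\psi\le\psi+2z^7.\tag{9}$$
Next, let $e=\sup(|\hat V-V|-\psi/\theta)_+$. Unknown cells contribute nothing to this supremum. On known cells, $(1-\theta)\hat P\psi\le\psi$ and $|(\hat P-P)V|=O(\xi)$, so
$$|\hat Q-r-(1-\theta)PV|\le\psi/\theta+(1-\theta)e+O(\xi).$$
It follows that $e=O(\xi/\theta)$, and hence
$$|\hat g-g_\theta|=O(z^2)\quad\text{on }R_4.\tag{10}$$

#### 5.2.3. Counting Flagged Steps

There are at most $U=An_0^dN_0$ visits to unknown cells. Let $N'$ be the number of other exploration steps. Consider the potential $(\psi(s_t)-z^7)_+$, using the current $\psi$. It cannot decrease during a step from an open state, and it decreases by at most $1$ during a step from an unknown cell.

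At any other step, $\psi$ stays unchanged, $\psi(s_t)>z^7$, and
$$P\psi(s_t,a_t)\ge\frac{\psi(s_t)}{1-z^7}-O(\xi)\ge\psi(s_t)+z^{14}/2.$$
So the potential has drift at least $z^{14}/2$. Azuma's inequality along these steps, with a union bound over their number, gives $N'z^{14}/2\le U+1+\sqrt{mN'}$. Since $d/\alpha\ge1$,
$$U+N'=O(mz^{-30d/\alpha-44})=O(mT\varepsilon^2).$$
Each of the $O(T\varepsilon^2)$ fine cells is updated at most $m$ times. Hence
$$\#\{\text{flagged steps}\}=O(mT\varepsilon^2).\tag{11}$$

#### 5.2.4. Regret in Episodes that Pass the Test

Call a possibly randomized policy *admissible* if it uses only actions with $g_\theta\le2z$.

**Lemma 4.** *Suppose (7) holds and the test is passed. For admissible $\pi,\pi'$ and $s,s'\in R_5$, the laws $\bar P_\pi^k(s,\cdot)$ and $\bar P_{\pi'}^k(s',\cdot)$ have overlap at least $1/8$. Moreover, $|\hat g-g|\le z$ on open states.*

*Proof.* Let $K(s,\cdot)=1_D(s)p(\cdot|s,\hat\pi(s))$ and $\mu_{s,a}=p(\cdot|s,a)\bar K^m$. Applying (7) at each transition gives
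$$\|[\mu_{s,a}]-\hat\mu_{s,a}\|_1=O(m\xi).\tag{12}$$
Assumption 2 gives $\|\mu_{s,a}K-[\mu_{s,a}]K\|_1\le L\xi$. The test therefore implies that any two of the measures $\mu_{s,a}K$ with $s\in R_5$ have overlap at least $3/4-o(1)\ge1/2$.

By (10), admissible policies agree with $\hat\pi$ on $D$. Thus
$$\bar P_\pi^k(s,\cdot)\ge\tfrac14\sum_a\pi(a|s)\,\mu_{s,a}K.$$
Concavity of the overlap proves the first claim.

Now apply Lemma 3 with $f=g_\theta$, $f'=g$, the negative of the function $u$ in (6), and
$$\Psi=(H+1)z^{-5}\psi,\qquad\eta=2(H+1)z^2,\qquad x=2z.$$
Its hypotheses follow from (6), (9) and the first claim. We obtain $|g-g_\theta|=O(mz^2)$ on $R_7$. Together with (10), this proves the second claim. ∎

We will show that, as long as all tests are passed, every open fine cell satisfies
$$\pi^*(s)\in\mathcal A_J,\qquad g(s,a)\le x_J\qquad(s\in J,\ a\in\mathcal A_J).\tag{13}$$
By Lemma 4 this holds at initialization. By (10), all active actions also have $g_\theta\le2z$.

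**Lemma 5.** *Suppose a rollout starts at time $t$ in cell $J$, after a history for which (7) and (13) hold and all tests were passed. Then for $a,b\in\mathcal A_J$,*
$$\big|\mathbb E_tZ(b)-\mathbb E_tZ(a)-g(s_t,a)+g(s_t,b)\big|\le\mathbb E_tW+H\varepsilon.$$

*Proof.* Assume $a\ne b$. Let $\mathbb E_a$ condition additionally on $a_t=a$. Put $v_a=\mathbb E_a\sum_{j=1}^\ell w_{t+j}$, and let $q_a$ be the conditional probability that one of the steps $t+1,\dots,t+\ell$ is flagged. Then $Hq_a\le v_a$.

Let $\kappa\sim\mathrm{Bin}(\ell,1/2)$ be independent of everything else. Telescoping the definition of $g$ gives
$$\mathbb E_tZ(a)=\mathbb E_aY=(1+\tfrac\ell2)\rho^*+\lambda(s_t)-g(s_t,a)-\mathbb E_a\sum_{j=1}^\kappa g(s_{t+j},a_{t+j})-\mathbb E_a\lambda(s_{t+1+\kappa}).$$
The expected sum of gaps lies in $[0,\ell v_a]$. Indeed, without a flag each gap is at most its certificate, by (13). With a flag, the sum is at most $\ell(H+1)\le\ell m$.

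For the last term, let $\pi$ be uniform on the current active sets at open states, and choose an action with $g_\theta=0$ elsewhere. This policy is admissible, and the algorithm follows it until the next flagged step. Couple the actual trajectory with a chain that follows $\pi$ forever. The law of $s_{t+1+\kappa}$ then differs from $p(\cdot|s_t,a)\bar P_\pi^\ell$ by at most $q_a$ on any set. Also, the chain visits a non-open state among its first $\ell$ states with probability at most $q_a$.

Couple the two lazy chains for $a$ and $b$ in $6m$ rounds of $k$ steps. By Lemma 4, a round starting with both chains in open states merges them with probability at least $1/8$. They remain unmerged with probability at most $(7/8)^{6m}+q_a+q_b$, and $(7/8)^{6m}\le2^{-m}\le\varepsilon$. So the two expectations of $\lambda$ differ by at most $H(\varepsilon+2q_a+2q_b)$.

The total error is at most $(\ell+2)(v_a+v_b)+H\varepsilon$. Each active action has probability at least $1/A$, so $\mathbb E_tW\ge2\ell(v_a+v_b)$. ∎

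We now prove (13) by induction over accepted batches. For such a batch at accuracy $x\ge m\varepsilon$, Lemma 5, (B) and the Hölder continuity of $g$ give, for all $s\in J$ and active $a,b$,
$$\big|\bar Z(b)-\bar Z(a)-g(s,a)+g(s,b)\big|\le\frac{2x}{50}+\frac x{10}+\frac x{50}+O(\varepsilon)\le\frac x4.$$
So $\pi^*(s)$ survives, and each surviving action has gap at most $x/2$. This proves (13).

Consequently $g(s_t,a_t)\le w_t$ until the first alarm. By (8), the regret up to that time is at most $T\varepsilon+m+O(\sqrt{mT})=O(T\varepsilon)$. Adding the regret of the fallback proves part (ii).

#### 5.2.5. Regular MDPs Pass the Test

From now on assume (R1)–(R3) and $m\ge\tau$. For a set $E$, let $K_E=1_EP_*$. For any law $\mu$,
$$\mu\bar K_E^j\le\mu\bar P_*^j,\quad\text{with missing mass at most }\sum_{i<j}\mu\bar P_*^i(E^c).\tag{14}$$

A policy using only actions with $g\le5z$ agrees with $\pi^*$ outside $\Gamma_{5z}$. Start its lazy chain from a transition law. By (14) and (R3), after $m+1$ steps its law is within $o(1)$ of the corresponding law for $\pi^*$. By (R1), any two rows of the $k$-step lazy kernels of such policies therefore have overlap at least $\frac12(\frac78-o(1))\ge\frac18$.

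Lemma 3 with $f=g$, $f'=g_\theta$, $\Psi=0$ and $x=5z$ now gives $|g-g_\theta|=O(mz^2)$ everywhere. By (10), $|\hat g-g|\le z$ on $R_4$. Hence $E=R_4\setminus\Gamma_{5z}$ is contained in $D$, and $\hat\pi=\pi^*$ on $E$.

For $s\in R_5$ and $i\le m$, (9), Markov's inequality and (R3) give
$$\big(p(\cdot|s,a)\bar P_*^i\big)(E^c)\le\frac{z^5+2(m+1)z^7}{z^4}+G(5z)^\gamma.$$
Thus (14) and (R1) imply $(\mu_{s,a}\wedge\mu_{s',a'})(D)\ge7/8-o(1)$ for $s,s'\in R_5$. Rounding cannot decrease this quantity, since $D$ is a union of coarse cells. By (12), every test is passed.

#### 5.2.6. Total Regret

Let $\Sigma(x)=\sum_{t\le T}w_t1\{w_t\ge x\}$. By (11), $\Sigma(1)=O(m^2T\varepsilon^2)$.

**Large certificates.** Fix $x\in[m\varepsilon,1]$ and put $y=\min(1,xz^{-\gamma/2})$. An unflagged step with certificate $x'\ge x$ is a visit to a cell during a batch at accuracy $x'$. A batch covers at most $(\ell+1)N(x')$ visits to its cell. It therefore contributes at most
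$$(\ell+1)N(x')\,x'=O(m^{13}/x').$$

By (13), a cell that is undecided at accuracy $x'$ is contained in $\Gamma_{x'}$. By (R2), there are at most $Gx'n^d$ such cells. Each has at most one accepted or unfinished batch at that accuracy, and there are at most $m$ accuracies. These batches contribute $O(m^{14}T\varepsilon^2)$ in total.

Consider a rejected batch at accuracy $x'\ge x$. Certificates in $(0,y)$ occur only at states in $\Gamma_{2z}$. By (B) and (R3), their contribution to $\bar W$ is at most
$$2A\ell y\big(\ell G(2z)^\gamma+x'/50\big)=O(\ell^2z^{\gamma/2})\,x'\le x'/20.$$
Since $\bar W>x'/10$, the certificates of size at least $y$ in its rollouts sum to at least $N(x')x'/(40A\ell)$. Each certificate enters at most $\ell$ rollouts, so all these rejected batches together contribute $O(\ell^3)\Sigma(y)$. We conclude that
$$\Sigma(x)\le O(m^{14}T\varepsilon^2)+O(m^6)\,\Sigma\big(\min(1,xz^{-\gamma/2})\big).$$
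Starting from $m\varepsilon\ge z^{80}$, the argument reaches $1$ within $\lceil160/\gamma\rceil$ iterations. Hence
$$\Sigma(m\varepsilon)\le m^{O(1)}T\varepsilon^2.\tag{15}$$

**Small certificates.** Let $n_*$ count the steps with $0<w_t<m\varepsilon$. Their states lie in $E=\Gamma_{m\varepsilon}$. Any two rows of $\bar P_*^k$ have overlap at least $1/8$, so the series
$$h=\tfrac12\sum_{j\ge0}\big(\bar P_*^j1_E-\nu(E)\big)$$
converges and solves $h-P_*h=1_E-\nu(E)$. Bound the first $\ell$ terms of $Ph$ by (R3), and the others geometrically. This gives
$$|Ph|\le\ell G(m\varepsilon)^\gamma+8k2^{-m}\le1/4,$$
and hence $|h|\le2$. It follows that
$$1_E(s_t)\le\nu(E)+h(s_t)-Ph(s_t,a_t)+\tfrac12\,1\{a_t\ne\pi^*(s_t)\}.$$
By (13), $a_t\ne\pi^*(s_t)$ implies $w_t>0$. Summing, and using Azuma's inequality and (R2),
$$n_*\le GmT\varepsilon+O(\sqrt{mT})+\tfrac12\big(n_*+\Sigma(m\varepsilon)/\varepsilon\big).$$
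Since $\sqrt T\le T\varepsilon$, (15) gives $n_*\le m^{O(1)}T\varepsilon$. Altogether,
$$\sum_{t\le T}g(s_t,a_t)\le\sum_{t\le T}w_t\le\Sigma(m\varepsilon)+m\varepsilon n_*\le m^{O(1)}T\varepsilon^2.$$
This is less than $T\varepsilon$, so no alarm is raised and the bound holds for the actual algorithm. The bound on $\Delta_T$ follows from (8).

For $\delta=1/T$, the failure event adds at most $H+1$ to the expected sum of gaps. Since (8) has mean zero, the bound on $\mathbb E\Delta_T$ follows. ∎

### 5.3. Proof of Theorem 3

Choose $\alpha'>\alpha$ with $d/(2\alpha'+d)>b$, taking $\alpha'<1$ if $\alpha<1$. For each dyadic cube $I$ of side $2^{-i}$, $i\ge1$, choose $\chi_I$ with $1_I\le\chi_I\le1_{2I}$ and Lipschitz constant $O(2^i)$. Set
$$r(s,1)=\tfrac12+U_0+c_0s^{(1)}+\sum_IU_I\chi_I(s)+e(s,1),\qquad r(s,2)=\tfrac12+e(s,2),$$
where $s^{(1)}$ is the first coordinate. The coefficients are independent, with $U_0$ uniform on $[-\frac18,\frac18]$ and $U_I$ uniform on $[-c_12^{-i\alpha'},c_12^{-i\alpha'}]$. The term $e$ is an independent random series of monomials for each action, with supremum norm and Lipschitz constant at most $c_1$. It only serves to make the span dense.

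The terms of level $i$ have a sum with $\alpha$-Hölder norm $O(c_12^{-i(\alpha'-\alpha)})$. So we can choose $c_0$, and then $c_1$, small enough that Assumption 1 holds and all terms other than $\frac12$ and $U_0$ total at most $1/16$ in absolute value. With $f=r(\cdot,1)-r(\cdot,2)$, the worse action has gap $|f|$.

Given $T$, let $i\ge1$ be minimal with $2^{i(2\alpha'+d)}\ge T$, and put $x=c_12^{-i\alpha'}$. Define
$$X_T(r)=\mathbb E\Big[\sum_{t=2}^Tg(s_t,a_t)\,1\{g(s_t,a_t)\le2x\}\ \Big|\ r\Big].$$
The bias span is at most $1$, so (8) gives $\mathbb E[\Delta_T\mid r]\ge X_T-1$.

**First moment.** Fix $t\ge2$ and $s_t=s$, and let $I\ni s$ have side $2^{-i}$. Write $f(s)=U_I+f_0(s)$. Integrating over $U_0$ shows that $|f_0(s)|\le x/4$ has probability $2x$. Condition on all coefficients except $U_I$, and suppose this event holds.

For $u\in[x/2,x]$, the values $U_I=\pm u$ make opposite actions optimal at $s$, with gaps in $[x/4,5x/4]$. The two laws of the earlier observations have Kullback–Leibler divergence
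$$\mathrm{KL}=O\big((1+T2^{-id})x^2\big)=O(1).$$
By the Bretagnolle–Huber inequality, the two error probabilities sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Chapter 2). Integrating, and summing over $t$, gives $\mathbb EX_T\ge cTx^2$.

**Second moment.** We have $X_T\le2xT\,|\{|f|\le2x\}|$. If $\alpha=1$, then for small $c_1$ the function $f$ increases in its first coordinate with slope at least $c_0/2$. The measure of the set is then $O(x)$.

If $\alpha<1$, take $s\ne s'$ and a dyadic cube $I\ni s$ with side in $(\|s-s'\|/4,\|s-s'\|/2]$. Then $\chi_I(s)=1$ and $\chi_I(s')=0$. Integrating first over $U_I$ and then over $U_0$ gives
$$\Pr\{|f(s)|\le2x,\ |f(s')|\le2x\}=O\big(x^2\|s-s'\|^{-\alpha'}\big).$$
This is integrable over $(s,s')$, because $\alpha'<1\le d$. In both cases, $\mathbb EX_T^2=O(T^2x^4)$.

By the Paley–Zygmund inequality, $X_T\ge cTx^2/2$ with probability bounded away from zero, uniformly in $T$. This therefore happens for infinitely many $T$ with positive probability. Since $Tx^2$ has order $T^{d/(2\alpha'+d)}$, the theorem follows. ∎

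## 6. Open Questions

Theorem 2 determines the exponent of $T$, but its constants and logarithmic factors are large. In particular, the analysis becomes effective only once $\log(T/\delta)$ exceeds $\tau$ and a constant depending on $H$ and $L$. Theorem 1 gives no tail estimates for $G$ or $\tau$. Such estimates would be needed for a bound with explicit dependence on the size of the perturbation in (2).

The algorithm also needs to know $\alpha$. We do not know whether the same rate is attainable for almost every reward without this knowledge. Nor do we know for which kernels a finite-dimensional perturbation, such as one random cost per action, already suffices.
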